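\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the rate at which sampled Gabor magnitude determines finite Hermite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
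Wellershoff proved that a finite linear combination of Hermite functions is determined, up to a global phase, by its Gabor magnitude on any uniformly discrete set of lower Beurling density greater than one. We study how far this can be improved to a stability estimate. For a fixed nonzero signal of this kind, a small $\ell^2$ error $\delta$ in the samples leaves an $L^2$ uncertainty of at most $\exp(-c\sqrt{\log(1/\delta)})$. On every lattice of density greater than one, this is optimal up to the value of $c$. So no H\"older estimate holds, however fine the lattice, although the unsampled problem is Lipschitz stable at the same signals. If the points of a lattice of density $D>1$ are moved independently and uniformly within small discs of equal radius, then the uncertainty is almost surely $\delta^{\alpha(D)+o(1)}$, where $\alpha(D)=\bigl(1+\log\frac{D}{2(D-1)}\bigr)^{-1}$ for $D<2$ and $\alpha(D)=1$ for $D\ge2$. No uniformly discrete set of upper density less than two attains the exponent one.
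\end{abstract}

\paragraph{Keywords} Phase retrieval, Gabor transform, Fock space, stability, Beurling density, perturbed lattices

\section{Introduction}

We ask how accurately a signal $g\in L^2(\R)$ is determined by noisy samples of the modulus of its Gabor transform
\[
\calG g(x,\omega):=2^{1/4}\int_\R g(t)\e^{-\pi(t-x)^2-2\pi\rmi t\omega}\,\mathrm dt .
\]
Given a uniformly discrete set $\Lambda\subset\R^2\simeq\C$ and a noise level $\delta\geq0$, the uncertainty left by the samples is
\[
\err_{g,\Lambda}(\delta):=\sup\Bigl\{\min_{|\tau|=1}\|f-\tau g\|_{L^2}\;\Big|\; f\in L^2(\R),\ \bigl\||\calG f|-|\calG g|\bigr\|_{\ell^2(\Lambda)}\le\delta\Bigr\}.
\]
Nothing is assumed about the competitor $f$ beyond square integrability.

Let us call a nonzero finite linear combination of Hermite functions a \emph{Hermite sum}. Wellershoff \cite{W} showed that $\err_{g,\Lambda}(0)=0$ for every Hermite sum $g$ when the lower Beurling density of $\Lambda$ exceeds one. Under the same condition, the samples of $\calG g$ \emph{with} their phases determine $g$ in a Lipschitz stable way. So does the modulus $|\calG g|$ on the \emph{whole} plane \cite{BDPRT}. One might therefore expect Wellershoff's theorem to come with a Lipschitz estimate, at least on fine lattices. We show that it does not, and we find the rates that hold instead.

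\subsection{Overview of the literature on sampling and stability}

No lattice determines all of $L^2(\R)$ through Gabor magnitudes \cite{AW}, and the ambiguous signals are dense \cite{ABSW}. The Gaussian is determined on square lattices of density greater than one \cite{ABSW}, and more generally on sets of stable sampling \cite{GLR}. In \cite{W}, this is extended to all Hermite sums and, under geometric conditions on $\Lambda$, to signals whose Bargmann transform is of exponential type. There are also irregular sets which determine every signal: unions of three perturbed lattices \cite{GLR} and, by a recent result, certain uniformly discrete sets \cite{DGLT}. These theorems concern exact data.

With noise, phase retrieval by frames is never uniformly stable in infinite dimensions \cite{AG,CCD}, and local Lipschitz stability fails on a dense set of signals \cite{AAFG}. This leaves open what happens at a given signal. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite[Theorem~1.5]{BDPRT} proved that every Hermite sum $g$ satisfies
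\begin{equation}\label{eq:continuous}
\min_{|\tau|=1}\|f-\tau g\|_{L^2}\le C_g\bigl\||\calG f|-|\calG g|\bigr\|_{L^2(\R^2)},\qquad f\in L^2(\R).
\end{equation}
We are not aware of an earlier rate for the sampled problem at these signals.

\subsection{Main results}

We write $L:=\log(1/\delta)$ throughout. Other notation is collected in Section~\ref{sec:notation}. Our first result gives a rate under exactly the hypotheses of Wellershoff's theorem and shows that every lattice is a worst case.

\begin{theorem}[Arbitrary sets and lattices]\label{thm:lattice}
Let $g$ be a Hermite sum.
\begin{enumerate}
\item If $\Lambda$ is uniformly discrete and $D^-(\Lambda)>1$, then there is $c>0$, depending only on $\Lambda$, such that $\err_{g,\Lambda}(\delta)\le\e^{-c\sqrt L}$ for all sufficiently small $\delta>0$.
\item If $\Lambda$ is a shifted lattice with density $D>1$ and minimal distance $\ell$, then, as $\delta\to0$,
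\[
\e^{-c_+\sqrt L}\lesssim\err_{g,\Lambda}(\delta)\le\e^{-(c_--o(1))\sqrt L},
\]
where
\[
c_+:=\sqrt{2\pi}\,\ell D,\qquad c_-:=c_+\Bigl(D\log\frac D{D-1}\Bigr)^{-1/2}.
\]
The lower bound holds for every nonzero $g$ whose Bargmann transform is of exponential type.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:continuous} has no lattice analogue with any positive H\"older exponent, not even at the Gaussian. An arbitrarily small random perturbation of the lattice restores H\"older stability, and the exponent can then be computed exactly.

\begin{theorem}[Main theorem]\label{thm:random}
Let $A\subset\C$ be a lattice with density $D>1$ and minimal distance $\ell$, and let $0<\sigma<\ell/2$. Let $\Lambda=\{\lambda_a\}_{a\in A}$, where the $\lambda_a$ are independent and $\lambda_a$ is uniformly distributed in the disc $B_\sigma(a)$. Then, for each Hermite sum $g$, almost surely,
\[
\lim_{\delta\to0}\frac{\log\err_{g,\Lambda}(\delta)}{\log\delta}=\alpha(D):=
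\begin{cases}
\Bigl(1+\log\dfrac{D}{2(D-1)}\Bigr)^{-1}&\text{if }1<D<2,\\[6pt]
1&\text{if }D\ge2.
\end{cases}
\]
\end{theorem}

The exponent does not depend on $g$, on $\sigma$ or on the shape of $A$. It increases from zero to one as $D$ goes from one to two. The second threshold cannot be lowered by choosing the points differently.

\begin{theorem}[Density two is necessary for the exponent one]\label{thm:two}
Let $g$ be a Hermite sum and let $\Lambda$ be uniformly discrete with $D^+(\Lambda)<2$. Then there is $\theta<1$ such that $\err_{g,\Lambda}(\delta)\ge\delta^\theta$ for all sufficiently small $\delta>0$.
\end{theorem}

The formula for $\alpha$ reflects the shape of the worst competitor $f$. In a large disc, $\calG f$ is close to $\calG g$, and each sample imposes one real condition on their difference. In a surrounding annulus, $\calG f$ is much larger than $\calG g$, and each sample acts as a zero, which is two real conditions. Beyond the annulus, the noise hides $f$. The logarithm comes from the potential of the zeroes in the annulus. To make the count in the disc rigorous, we prove interpolation and sampling theorems for \emph{real parts} of polynomials. They hold on either side of the critical density with subexponential loss (Propositions~\ref{prop:interpolation} and~\ref{prop:sampling}).

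\begin{remark}[What is not proved]
The constant in Theorem~\ref{thm:lattice} is determined only up to the factor $c_+/c_-$, which is less than $1.08$ for $D\ge4$ and tends to one as $D\to\infty$. For $D\ge2$, Theorem~\ref{thm:random} gives $\delta^{1-o(1)}$ and not a Lipschitz bound. For $D<2$, we do not know whether a specially designed set can beat $\alpha(D)$.
\end{remark}

\subsection{Some preliminaries on the Fock space}

The Bargmann transform $\calB$ is a unitary map from $L^2(\R)$ onto the Fock space $\calF^2$ of entire functions with $\|F\|^2:=\int_\C|F(z)|^2\e^{-\pi|z|^2}\,\mathrm dz<\infty$. It maps the Hermite sums onto the nonzero polynomials, and
\[
|\calG f(x,-\omega)|=|\calB f(z)|\,\e^{-\pi|z|^2/2}\le\|f\|_{L^2},\qquad z=x+\rmi\omega .
\]
The monomials are orthogonal, with $\|z^n\|^2=n!/\pi^n$; see \cite[Section~3.4]{G}. Our hypotheses on $\Lambda$ are invariant under reflection. We may therefore work in $\calF^2$ and measure the data error by $\||F|-|G|\|_\Lambda$, where
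\[
\|u\|_\Lambda^2:=\sum_{\lambda\in\Lambda}|u(\lambda)|^2\e^{-\pi|\lambda|^2}.
\]

For $\beta>0$, put $\varphi_\beta(z):=\frac{\pi\beta}2|z|^2$ and $\|f\|_\beta:=\sup_\C|f|\e^{-\varphi_\beta}$. Let $\calF^\infty_\beta$ be the space of entire functions for which this norm is finite. The shifts $f\mapsto f(\cdot+w)\e^{-\pi\beta\overline w(\cdot)-\varphi_\beta(w)}$ are isometries of this space, so Cauchy's estimate gives
\begin{equation}\label{eq:derivative}
|f'(z)-\pi\beta\overline zf(z)|\lesssim\|f\|_\beta\,\e^{\varphi_\beta(z)}.
\end{equation}
If $p$ is a polynomial of degree at most $n\le\pi\beta r^2$, then
\begin{equation}\label{eq:walsh}
|p(z)|\le(|z|/r)^n\max_{C_r}|p|\le\e^{\varphi_\beta(z)-\varphi_\beta(r)}\max_{C_r}|p|,\qquad|z|\ge r.
\end{equation}
Hence $|p|\e^{-\varphi_\beta}$ attains its maximum where $\pi\beta|z|^2\le n$. Moreover, for each $\eta>0$, it is at most $\e^{-\eta n}\|p\|_\beta$ where $|z|\ge C_{\beta,\eta}\sqrt n$. In particular, differentiating $p$ or multiplying it by a fixed polynomial increases $\|p\|_\beta$ by a factor of at most $n^{O(1)}$.

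\subsection{Auxiliary results on sampling and uniqueness}

Apart from textbook facts, we use two results from the literature.

\begin{theorem}[Lyubarskii, Seip, Wallst\'en \cite{L,S,SW}]\label{thm:LSW}
Let $\Lambda$ be uniformly discrete. Then $\|F\|_\Lambda\lesssim\|F\|$ on $\calF^2$. If $D^-(\Lambda)>1$, then also $\|F\|\lesssim\|F\|_\Lambda$. If $D^+(\Lambda)<\beta$, then $f\mapsto(f\e^{-\varphi_\beta})|_\Lambda$ maps $\calF_\beta^\infty$ onto $\ell^\infty(\Lambda)$.
\end{theorem}

\begin{theorem}[{Wellershoff \cite[Proposition~1]{W}}]\label{thm:W}
Let $\Lambda$ be uniformly discrete with $D^-(\Lambda)>1$, let $P$ be a polynomial and let $F\in\calF^2$. If $|F|=|P|$ on $\Lambda$, then $F=\tau P$ with $|\tau|=1$.
\end{theorem}

\subsection{Notation and terminology}\label{sec:notation}

We write $B_r(z)$ for the open disc, $B_r:=B_r(0)$ and $C_r:=\partial B_r$. A set is \emph{uniformly discrete} if the distances between its points have a positive infimum, its \emph{minimal distance}. Its Beurling densities are
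\[
D^-(\Lambda):=\liminf_{r\to\infty}\inf_z\frac{|\Lambda\cap B_r(z)|}{\pi r^2},\qquad
D^+(\Lambda):=\limsup_{r\to\infty}\sup_z\frac{|\Lambda\cap B_r(z)|}{\pi r^2}.
\]
Every sequence of translates of a uniformly discrete set $\Lambda$ has a locally convergent subsequence. We call the limits, which include $\Lambda$ itself, the \emph{weak limits} of $\Lambda$. A subset of a lattice is \emph{periodic} if it is a nonempty union of cosets of a sublattice of finite index.

An entire function is of \emph{exponential type at most $s$} if it is $O(\e^{s'|z|})$ for every $s'>s$. The notation $u\lesssim v$ means $u\le Cv$. The positive constants $c,C$ may change from line to line. They may depend on the fixed data, but not on $\delta$, on the competitor, or on the large parameters $r$ and $n$.

\section{Proofs of the main results}

Let $P=\calB g$ have degree $q$. After rescaling, we may assume that $P$ is monic. Fix $r_0\ge1$ such that $|P|\ge1$ outside $B_{r_0}$. Let $\calN$ be the real vector space of entire functions whose $q$-th Taylor coefficient is real. Note that $\rmi P\notin\calN$.

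A \emph{$\delta$-competitor} is a function $F\in\calF^2$ with $\||F|-|P|\|_\Lambda\le\delta$ whose $q$-th Taylor coefficient is nonnegative. The last condition only fixes the global phase. We always write
\[
H:=F-P\in\calN,\qquad\nu(z):=\delta\,\e^{\pi|z|^2/2}.
\]
Every $w\in\C$ satisfies
\begin{equation}\label{eq:linearise}
0\le|1+w|-1-\Re w\le|w|^2/2.
\end{equation}
Since $||F|-|P||\le\nu$ on $\Lambda$, we obtain
\begin{equation}\label{eq:samples}
|H|\le2|P|+\nu\ \text{ on }\Lambda,\qquad|\Re(H/P)|\le|H/P|^2+\nu\ \text{ on }\Lambda\setminus B_{r_0}.
\end{equation}
Suppose that $D^-(\Lambda)>1$. By Theorem~\ref{thm:LSW} and $|H|\le 2|P|+||F|-|P||$,
\begin{equation}\label{eq:final}
\|H\|\lesssim\|H\mathbf 1_{B_R}\|_\Lambda+R^{q+1}\e^{-\pi R^2/2}+\delta,\qquad R\ge1.
\end{equation}
Moreover,
\begin{equation}\label{eq:soft}
\|H\|\to0\quad\text{as }\delta\to0,\text{ uniformly over all $\delta$-competitors.}
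\end{equation}
Indeed, any sequence of competitors with $\delta\to0$ is bounded in $\calF^2$. By Theorem~\ref{thm:W} and our normalisation, it converges weakly to $P$. Since $\|\cdot\|_\Lambda$ is an equivalent Hilbert norm and $\|F\|_\Lambda\to\|P\|_\Lambda$, the convergence is strong.

\subsection{Bounding entire functions from noisy samples}

The growth theorem of Earl used in \cite[Theorem~4]{W} is asymptotic. We need a substitute which is uniform over a family of weights. Inequalities of this kind go back to Beurling's sampling theory; see \cite{BO,OS}. We include a short proof.

\begin{lemma}\label{lem:weighted}
Let $\Lambda$ be uniformly discrete and $0<\beta<D^-(\Lambda)$. There is $C>0$ such that
\[
\sup_\C|f|\e^{-\psi}\le C\sup_\Lambda|f|\e^{-\psi}
\]
whenever $\psi$ is continuous, $0\le\Delta\psi\le2\pi\beta$ in the sense of distributions, $f$ is entire and the left-hand side is finite.
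\end{lemma}

\begin{proof}
Since $\beta<D^-(\Lambda)$, there is $\rho>0$ such that, for all $z_0$,
\[
\sum_{\lambda\in\Lambda\cap B_\rho(z_0)}\log\frac\rho{|\lambda-z_0|}=\int_0^\rho|\Lambda\cap B_t(z_0)|\,\frac{\mathrm dt}t\ge\varphi_\beta(\rho)+\log4 .
\]
Normalise the supremum over $\C$ to be one and denote that over $\Lambda$ by $\eta$. Choose $z_0$ with $|f(z_0)|\e^{-\psi(z_0)}\ge1/2$ and put $B:=B_\rho(z_0)$. Let $h$ be holomorphic in $B$ such that $\Re h$ has the boundary values of $\psi$. By the maximum principle,
\[
\varphi_\beta(z-z_0)-\varphi_\beta(\rho)\le\psi(z)-\Re h(z)\le0,\qquad z\in B.
\]
So $f_1:=f\e^{-h}$ satisfies $|f_1|\le1$ on $B$, $|f_1|\le\eta$ on $\Lambda\cap B$ and $|f_1(z_0)|\ge\frac12\e^{-\varphi_\beta(\rho)}$. The Lagrange polynomial $p$ interpolating $f_1$ on $\Lambda\cap B$ is bounded by $C_0\eta$ on $B$, where $C_0$ depends only on $\rho$ and the minimal distance. Jensen's inequality for $f_1-p$ gives
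\[
\tfrac12\e^{-\varphi_\beta(\rho)}-C_0\eta\le\tfrac14\e^{-\varphi_\beta(\rho)}(1+C_0\eta).
\]
Hence $\eta\ge\e^{-\varphi_\beta(\rho)}/(8C_0)$.
\end{proof}

Erasing samples costs only a constant factor per point.

\begin{corollary}\label{cor:erasure}
Let $\Lambda$ and $\beta$ be as in Lemma~\ref{lem:weighted}. For every finite $X\subset\Lambda$ and every $f\in\calF_\beta^\infty$,
\[
\|f\|_\beta\le\e^{C(|X|+1)}\sup_{\Lambda\setminus X}|f|\e^{-\varphi_\beta}.
\]
For the sets of Theorem~\ref{thm:random}, $C$ does not depend on the realisation.
\end{corollary}

\begin{proof}
We may assume that $m:=|X|\ge1$. The function $u(z):=\frac12\sum_{x\in X}\log(|z-x|^2+Km)$ satisfies $0\le\Delta u\le2/K$. Fix $K$ with $\beta+1/(\pi K)<D^-(\Lambda)$. Lemma~\ref{lem:weighted}, applied to $f(z)\prod_{x\in X}(z-x)$ and $\varphi_\beta+u$, yields
\[
|f(z)|\e^{-\varphi_\beta(z)}\le C\prod_{x\in X}\Bigl(1+\frac{Km}{|z-x|^2}\Bigr)^{1/2}\sup_{\Lambda\setminus X}|f|\e^{-\varphi_\beta}.
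\]
Let $3s$ be a positive lower bound for the minimal distance. If $\dist(z,\Lambda)\ge s$, then the $k$-th nearest point $x\in X$ has $|z-x|^2\ge ck$. The product is then at most $(C^mm^m/m!)^{1/2}\le\e^{Cm}$. In each disc $B_s(\lambda)$, apply the maximum principle to $f(z)\e^{-\pi\beta\overline\lambda z}$. Finally, $s$ and the radius $\rho$ in the proof of Lemma~\ref{lem:weighted} can be chosen to be the same for all realisations.
\end{proof}

The following weights govern all our upper bounds. For $0\le b<1<d$ and $r>0$, let
\[
\psi_r(z):=\begin{cases}\frac{\pi b}2(|z|^2-r^2),&|z|\le r,\\[3pt]\frac{\pi d}2(|z|^2-r^2)-\pi(d-b)r^2\log(|z|/r),&|z|\ge r.\end{cases}
\]
This function is $C^1$, is nonnegative outside $B_r$, and satisfies $0\le\Delta\psi_r\le2\pi d$ and $\psi_r(rz)=r^2\psi_1(z)$. Differentiation shows that $\frac\pi2|z|^2-\psi_r(z)$ is largest when $|z|^2=\frac{d-b}{d-1}r^2$. Its maximum is $T(b,d)r^2$, where
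\begin{equation}\label{eq:T}
T(b,d):=\frac\pi2\Bigl(b+(d-b)\log\frac{d-b}{d-1}\Bigr)>\frac\pi2 .
\end{equation}
Extending $T$ continuously to $b=1$, we have
\begin{equation}\label{eq:alpha}
\alpha(D)=\frac{\pi b}{2T(b,D)}\qquad\text{for }b=\min\{1,D/2\}.
\end{equation}

\begin{corollary}\label{cor:outer}
Let $\Lambda$ be uniformly discrete, $0\le b<1<d<D^-(\Lambda)$, $T(b,d)r^2\le L$ and $M\ge1$. If a $\delta$-competitor satisfies
\[
|H(z)|\le M(1+|z|)^q\e^{\psi_r(z)}
\]
on $\Lambda\cap B_r$, then it satisfies the same bound on $\C$ with $CM$ in place of $M$.
\end{corollary}

\begin{proof}
We have $\nu\le\e^{\psi_r}$ everywhere. By \eqref{eq:samples}, the bound holds on all of $\Lambda$, up to a constant. Apply Lemma~\ref{lem:weighted} with the weight $\psi_r+\frac q2\log(K+|z|^2)$, where $K$ is a large constant. The supremum over $\C$ is finite because $d>1$.
\end{proof}

\subsection{Stability on arbitrary sets and shifted lattices}

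Call $s>0$ \emph{admissible} for $\Lambda$ if the following holds for every weak limit $\Lambda'$ of $\Lambda$. Whenever $f$ is entire of exponential type at most $s$ and $\Re f(\lambda)\to0$ as $\lambda\to\infty$ in $\Lambda'$, we have $\Re f\equiv0$.

For a lattice $A$ with density $D$ and minimal distance $\ell$, we use the dual lattice
\begin{equation}\label{eq:dual}
\Gamma:=\{\gamma\in\C\mid\Im(\gamma a)\in\pi\Z\text{ for all }a\in A\}=\{\pi D\overline a\mid a\in A\}.
\end{equation}
Its minimal distance is $\pi D\ell$.

\begin{lemma}\label{lem:admissible}
Every uniformly discrete set with $D^-(\Lambda)>0$ has an admissible $s$. For a shifted lattice, every $s<\pi D\ell$ is admissible.
\end{lemma}

\begin{proof}
There is $\rho$ such that every closed disc of radius $\rho$ meets every weak limit $\Lambda'$. Put $u:=\Re f$, fix $w\in\C$, and let $z_0$ maximise $|u(z)|\e^{-2s|z-w|}$. Then $|u(z)|\le|u(z_0)|\e^{2s|z-z_0|}$. Since $u$ is harmonic, $|\nabla u|\le C_0s|u(z_0)|$ on $B_{1/s}(z_0)$ with an absolute constant $C_0\ge1$. Take $s=1/(2C_0\rho)$. Then $|u(\lambda)|\ge|u(z_0)|/2$ for some $\lambda\in\Lambda'$ with $|\lambda-z_0|\le\rho$. Therefore
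\[
|u(w)|\le2\e\sup_{\lambda\in\Lambda'}|u(\lambda)|\e^{-2s|\lambda-w|}.
\]
The right-hand side tends to zero as $w\to\infty$, so $u\equiv0$.

The weak limits of a shifted lattice are its translates, so we may assume that $\Lambda'=A$ is a lattice. Poisson summation and the reproducing formula for the weight $\e^{-t|z|^2}$ give
\[
\frac t{\pi D}\sum_{a\in A}f(a)\e^{-t|a-w|^2}=\sum_{\gamma\in\Gamma}\e^{2\rmi\Im(\gamma w)}f(w-\overline\gamma/t)\,\e^{-|\gamma|^2/t},\qquad t>0.
\]
As $t\to0$, the real part of the left-hand side tends to zero. The right-hand side tends to $f(w)$, because $|\gamma|\ge\pi D\ell>s$ for $\gamma\ne0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:lattice}]
Fix an admissible $s$, $1<d<D^-(\Lambda)$ and $0<\theta<1$. Define $r$ by $T(0,d)r^2=L$ and put $R:=\theta r$. By \eqref{eq:T}, $\nu\le\e^{-cr^2}$ on $B_r$. We study $\Phi:=H/P$ on the annulus $\Omega:=\{r_0\le|z|\le R\}$, along an arbitrary sequence of $\delta$-competitors with $\delta\to0$. We pass to subsequences freely.

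\emph{Step 1: $\max_\Omega|\Phi|\to0$.} By \eqref{eq:samples} and Corollary~\ref{cor:outer} with $b=0$, the quotient $F/P$ is uniformly bounded on $r_0\le|z|\le r$. So $(F/P)(rz)$ converges locally uniformly in the punctured unit disc. The limit has modulus one because $\Lambda/r$ becomes dense, and so it is a constant. The mean of $F/P$ over $C_R$ equals its mean over $C_{r_0}$, which tends to one by \eqref{eq:soft}. The constant is therefore one. Thus $\Phi\to0$ on both boundary circles of $\Omega$, and the maximum principle applies.

\emph{Step 2: $m:=\max_{z\in\Omega}|\Phi(z)|\e^{s(R-|z|)}$ stays bounded.} Suppose that $m\to\infty$, and let the maximum be attained at $z_\delta$. Then $|\Phi(z_\delta)|\ge\e^{-sR}$, and $R-|z_\delta|\to\infty$ by Step~1. The function $\Psi:=\Phi/|\Phi(z_\delta)|$ satisfies
\[
|\Psi(z)|\le\e^{s(|z|-|z_\delta|)}\ \text{ on }\Omega,\qquad|\Re\Psi|\le o(1)|\Psi|+\e^{sR-cr^2}\ \text{ on }\Lambda\cap\Omega,
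\]
by \eqref{eq:samples} and Step~1.

If $|z_\delta|\to\infty$ and $z_\delta/|z_\delta|\to v$, then $\Psi(z_\delta+\cdot)$ converges to an entire function $f$ with $|f(0)|=1$ and $|f(z)|\le\e^{s\Re(\overline vz)}$. By Liouville's theorem, $f(z)=f(0)\e^{s\overline vz}$. But $\Re f$ vanishes on a weak limit of $\Lambda$, which contradicts admissibility.

If $z_\delta$ stays bounded, then $P\Psi$ converges to a nonzero function $H_\infty\in\calN$ of exponential type at most $s$, and $\Re(H_\infty/P)=0$ on $\Lambda\setminus B_{r_0}$. Write $H_\infty/P=f_1+f_2$, where $f_1$ is entire and $f_2$ is rational with $f_2(\infty)=0$. Admissibility gives $\Re f_1\equiv0$. If $f_2\ne0$, then $f_2(z)\sim\kappa z^{-k}$ at infinity for some $\kappa\neq0$ and $k\geq1$. As in the proof of \cite[Proposition~1]{W}, $\Re f_2$ is then positive far out in some sector, and this region meets $\Lambda$. So $f_2=0$ and $H_\infty\in\rmi\R P\cap\calN=\{0\}$, again a contradiction.

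\emph{Step 3: conclusion.} By Step~2 and the maximum principle, all $\delta$-competitors satisfy $|H(z)|\lesssim(1+|z|)^q\e^{s(|z|-R)}$ on $B_R$ once $\delta$ is small. Now \eqref{eq:final} gives $\|H\|\lesssim\e^{-sR}$. Letting $\theta\to1$ and $d\to D^-(\Lambda)$, we get
\[
\liminf_{\delta\to0}\frac{-\log\err_{g,\Lambda}(\delta)}{\sqrt L}\ge\frac s{\sqrt{T(0,D^-(\Lambda))}}.
\]
For a shifted lattice, the right-hand side tends to $c_-$ as $s\to\pi D\ell$.
\end{proof}

\subsection{Interpolating and sampling real parts on perturbed lattices}

In this subsection and the next, $\Lambda=\{\lambda_a\}_{a\in A}$ is the random set of Theorem~\ref{thm:random}. We also fix a deterministic point $\lambda_*\in C_{\ell/2}$ with $P(\lambda_*)\ne0$. It has distance at least $\ell/2-\sigma$ from $\Lambda$.

Both propositions below combine nets with small ball estimates, as is customary for least singular values of random matrices \cite{RV}. The closest result known to us is the norming inequality of \cite[Proposition~2.1]{DGLT} for $|F|^2-|G|^2$. It allows a fixed exponential loss and a large oversampling factor. To obtain an exact exponent we can afford neither.

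\begin{proposition}[Interpolation]\label{prop:interpolation}
Let $J\subset A$ be periodic with density $D_J<2\beta$, let $\eta>0$, and let $r$ be sufficiently large. Let $Q$ be a deterministic polynomial with $Q(\lambda_*)\ne0$ such that $Q\neq0$ and $|Q'/Q|\le\sqrt r$ on $B_\sigma(a)$ for all $a\in J\cap B_r$. Put $I:=(J\cap B_r)\cup\{*\}$ and $W:=|Q|\e^{\varphi_\beta}$.

With probability at least $1-\e^{-r^3}$, there is a real linear map $\calR$ from $\R^I$ to the polynomials of degree at most $(1+\eta)\pi\beta r^2$ such that, for all $y\in\R^I$,
\[
\|\calR y\|_\beta\le\e^{\eta r^2}\|y\|_\infty,\qquad\Re(Q\cdot\calR y)(\lambda_a)=y_aW(\lambda_a),\quad a\in I.
\]
The threshold for $r$ does not depend on $Q$.
\end{proposition}

\begin{proof}
Let $N:=|I|=O(r^2)$. Let $E(z)$ be the functional $f\mapsto Q(z)f(z)$ on $\calF^\infty_\beta$; it has norm $W(z)$. Fix $\eta'>0$ and put $M:=\lceil\e^{\eta'r^2}\rceil$. We first show that, with the stated probability,
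\begin{equation}\label{eq:independent}
\Bigl\|\sum_{a\in I}x_a\frac{E(\lambda_a)}{W(\lambda_a)}\Bigr\|\ge\frac{\|x\|_\infty}M\qquad\text{for all }x\in\R^I.
\end{equation}
The idea is that a real coefficient has one degree of freedom, while a point has two. So it suffices to use the randomness of slightly more than half of the points.

\emph{Step 1: discretisation.} Cut each disc $B_\sigma(a)$ into $O(r^4)$ convex pieces of diameter at most $r^{-2}$. Select a piece $U_a$ for each $a$, and mark a point $z_a\in U_a$. For $a=*$, take $U_*=\{z_*\}=\{\lambda_*\}$. There are $\e^{O(N\log r)}$ selections. Put $E_a(z):=E(z)/W(z_a)$.

On $U_a$, we have $\frac12\le W/W(z_a)\le2$. By \eqref{eq:derivative} and the hypothesis on $Q$, we also have $\|E_a'(z)-\pi\beta\overline zE_a(z)\|\lesssim\sqrt r$ there. In particular $\|E_a(z)-E_a(z_a)\|\lesssim1/r$, and therefore
\begin{equation}\label{eq:affine}
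E_a(z)-E_a(z')=(z-z')\bigl(\pi\beta\overline{z_a}E_a(z_a)+O(\sqrt r)\bigr),\qquad z,z'\in U_a.
\end{equation}
Suppose that \eqref{eq:independent} fails. Rescale the coefficients and round them to integers. This gives a selection and a vector $m\in\Z^I$ with $\|m\|_\infty=M$ such that
\begin{equation}\label{eq:event}
\lambda_a\in U_a\ \text{ for all }a\in I,\qquad\Bigl\|\sum_{a\in I}m_aE_a(\lambda_a)\Bigr\|\le5N.
\end{equation}
We estimate the probability of \eqref{eq:event} for a fixed selection and a fixed $m$, in terms of $w(m):=\sum_a\log(1+|m_a|)$.

\emph{Step 2: the event is empty unless $w(m)\ge cr^4/\log r$.} Let $Y:=\{a\mid|m_a|\ge\sqrt M\}$ and $t:=|Y|$. Choose $a_0$ with $|m_{a_0}|=M$. The function
\[
f(z):=\e^{\pi\beta\overline{\lambda_{a_0}}z-\varphi_\beta(\lambda_{a_0})}\prod_{a\in Y\setminus\{a_0\}}\frac{z-\lambda_a}{\lambda_{a_0}-\lambda_a}
\]
satisfies $\|f\|_\beta\le\sup_\zeta(1+C|\zeta|)^t\e^{-\varphi_\beta(\zeta)}\le(Ct)^t$. Testing \eqref{eq:event} on $f$ gives $M/2\le(5N+2N\sqrt M)(Ct)^t$. Hence $t\ge cr^2/\log r$, and $w(m)\ge\frac t2\log M\ge cr^4/\log r$.

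\emph{Step 3: a small ball estimate.} Write $J$ as a union of $K$ cosets of a sublattice, with $K$ so large that some $\theta=k/K\in(1/2,1]$ satisfies $\theta D_J<\beta$. If $J'$ is a union of $k$ of these cosets, then Theorem~\ref{thm:LSW} and duality give
\begin{equation}\label{eq:riesz}
\Bigl\|\sum_{a\in J'\cap B_r}x_aE_a(z_a)\Bigr\|\ge c\sum_{a\in J'\cap B_r}|x_a|,\qquad x_a\in\C.
\end{equation}
Here $c$ depends neither on $r$ nor on the points $z_a$. Otherwise, we could take finite configurations with unbounded interpolation constants and translate them far apart by periods of $J'$. Their union would be uniformly discrete with upper density less than $\beta$, contradicting Theorem~\ref{thm:LSW} and the open mapping theorem.

Let $J'$ consist of the $k$ cosets which contribute most to $w(m)$. Let $S:=\{a\in J'\mid C_0\sqrt r\le|a|<r\}$, where $C_0$ is a large constant. The lower cutoff and the index $*$ remove $O(r)$ terms of size $O(r^2)$, so
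\[
\sum_{a\in S}\log(1+|m_a|)\ge\theta w(m)-O(r^3).
\]
Let $(\lambda_a)$ and $(\lambda_a')$ be two configurations which satisfy \eqref{eq:event} and agree outside $S$. By \eqref{eq:affine} and \eqref{eq:riesz},
\[
10N\ge\sum_{a\in S}|m_a|\,|\lambda_a-\lambda_a'|\,\bigl(c\pi\beta|z_a|-C\sqrt r\bigr)\ge\sum_{a\in S}|m_a|\,|\lambda_a-\lambda_a'|.
\]
So, given the points outside $S$, the event confines each $\lambda_a$ with $a\in S$ to a disc of radius $20N/(1+|m_a|)$. Its probability is thus at most $\exp(-2\theta w(m)+O(r^3))$.

We have $\sum_{\|m\|_\infty\le M}\e^{-w(m)}\le(C\log M)^N=\e^{O(r^3)}$. Summing over $m$ and over the selections, and using Step~2, we see that \eqref{eq:independent} fails with probability at most
\[
\exp\bigl(O(r^3)-(2\theta-1)cr^4/\log r\bigr)\le\e^{-r^3}.
\]

\emph{Step 4: passing to polynomials.} Consider the map $f\mapsto(\Re(Qf)(\lambda_a)/W(\lambda_a))_{a\in I}$. It sends the unit ball of $\calF_\beta^\infty$ onto a compact convex set whose support function is the left-hand side of \eqref{eq:independent}. This set therefore contains all $y$ with $\|y\|_\infty\le1/(NM)$. Solving for the coordinate vectors gives a linear right inverse of norm at most $N^2M$.

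Put $\rho:=r\sqrt{1+\eta}$ and $n:=\lfloor\pi\beta\rho^2\rfloor$. If $\|f\|_\beta\le1$, then the $j$-th Taylor coefficient of $f$ is at most $t^{-j}\e^{\varphi_\beta(t)}$ for every $t>0$. So the Taylor polynomial $p$ of degree $n$ has $\|p\|_\beta\le n+1$, and
\[
|f(z)-p(z)|\lesssim\e^{\varphi_\beta(\rho)}(|z|/\rho)^{\pi\beta\rho^2}\le\e^{\varphi_\beta(z)-c'r^2},\qquad|z|\le r+\sigma,
\]
where $c'>0$ depends only on $\beta$ and $\eta$. Choose $\eta'<\min\{\eta,c'\}$. Truncating the right inverse then gives a right inverse up to an error of norm at most $1/2$. A Neumann series corrects it to the required map $\calR$.
\end{proof}

\begin{proposition}[Sampling]\label{prop:sampling}
Let $0<\beta<D/2$ and $\eta>0$. Almost surely, for all large $n$, every polynomial $p\in\calN$ of degree at most $n$ satisfies
\[
\|p\|_\beta\le\e^{\eta n}\sup_{\Lambda\setminus B_{r_0}}|\Re(p/P)|\,\e^{-\varphi_\beta}.
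\]
\end{proposition}

\begin{proof}
Write $\varphi:=\varphi_\beta$, $\varepsilon:=\e^{-\eta n}$ and $A^\circ:=A\setminus B_{r_0+\sigma}$. Let $V$ be the real space of polynomials in $\calN$ of degree at most $n$; its dimension is $2n+1$. Put
\[
X_a(p):=\Re(p/P)(\lambda_a)\,\e^{-\varphi(\lambda_a)},\qquad a\in A^\circ.
\]
Call $p\in V$ \emph{bad} if $\|p\|_\beta=1$ and $|X_a(p)|\le\varepsilon$ for all $a\in A^\circ$. By the Borel--Cantelli lemma, it suffices to show that the probability that a bad polynomial exists is summable in $n$. Split $A$ into the cosets $A_1,\dots,A_K$ of a sublattice, where $(1-1/K)D>2\beta$.

\emph{Step 1: for bad $p$, the derivative of $p/P$ is not too small at many points.} Let $u:=p'P-pP'$, so that $(p/P)'=u/P^2$ and $\|u\|_\beta\le n^C$. Let $\mu:=p(r_0)/P(r_0)$. Integrating along $C_{r_0}$ and then radially outwards gives
\[
|p(z)-\mu P(z)|\lesssim(1+|z|)^{q+1}\|u\|_\beta\,\e^{\varphi(z)}
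\]
outside $B_{r_0}$, and hence everywhere. By \eqref{eq:walsh}, $\|p-\mu P\|_\beta\le n^C\|u\|_\beta$. Since $p\in\calN$, we have $|\Im\mu|\lesssim\|p-\mu P\|_\beta$. Evaluating at one fixed $a\in A^\circ$ gives $|\Re\mu|\lesssim\varepsilon+\|p-\mu P\|_\beta$. As $\|p\|_\beta=1$, it follows that $\|u\|_\beta\ge n^{-C}$.

By Corollary~\ref{cor:erasure}, $|u|\e^{-\varphi}\ge\varepsilon^{1/8}$ at no fewer than $cn$ points of $\Lambda$. By \eqref{eq:walsh}, these points lie in $B_{C\sqrt n}$. So there are an index $i$ and a set $S\subset A_i\cap A^\circ\cap B_{C\sqrt n}$ such that
\begin{equation}\label{eq:steep}
|S|\ge c_1n,\qquad|(p/P)'(\lambda_a)|\ge2\varepsilon^{1/4}\e^{\varphi(\lambda_a)},\quad a\in S.
\end{equation}
The constants, including $c_1>0$, are deterministic. Fix $\kappa:=\min\{\eta/8,c_1/24,1/2\}$.

\emph{Step 2: bad polynomials are close to a small space which does not depend on the points indexed by $A_i$.} For each $i$, choose a periodic set $J\subset A\setminus A_i$ with $2\beta(1-\kappa)<D_J<2\beta$. Apply Proposition~\ref{prop:interpolation} with $Q=1$, with a sufficiently small $\eta'\in(0,\kappa/4)$ in place of $\eta$, and with $r$ given by $(1+\eta')\pi\beta r^2=n-q$. The probability of failure is summable in $n$.

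Multiply $\calR y$ by $P$ and subtract an imaginary multiple of $P$ so that the result lies in $V$. This shows that the map $(X_a)_{a\in J\cap A^\circ\cap B_r}$ on $V$ has a right inverse of norm at most $\e^{\kappa n}$. Its kernel $V_i$ has dimension
\[
2n+1-\pi D_Jr^2+O(r)\le3\kappa n,
\]
and every bad polynomial is within $\e^{\kappa n}\varepsilon\le\varepsilon^{7/8}$ of $V_i$.

\emph{Step 3: a union bound.} Fix $i$ and condition on the points $\lambda_a$ with $a\notin A_i$. This fixes $V_i$. Choose an $\varepsilon$-net of the ball of radius two in $V_i$ with at most $(5/\varepsilon)^{3\kappa n}$ elements. If a bad $p$ satisfies \eqref{eq:steep} for this $i$, then some element $\tilde p$ of the net has $\|p-\tilde p\|_\beta\le2\varepsilon^{7/8}$. So $f:=\tilde p/P$ satisfies
\begin{equation}\label{eq:thin}
|\Re f(\lambda_a)|\le\varepsilon^{3/4}\e^{\varphi(\lambda_a)},\qquad|f'(\lambda_a)|\ge\varepsilon^{1/4}\e^{\varphi(\lambda_a)}
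\end{equation}
for all $a\in S$.

For fixed $f$ and $a$, the set $\{z\in B_\sigma(a)\mid|\Re f|\le t_1,\ |f'|\ge t_2\}$ has area at most $Cnt_1/t_2$. Indeed, at each of its points, one of the two partial derivatives of $\Re f$ has modulus at least $t_2/2$. On a horizontal or vertical line, $\Re f$ is either constant or takes each value at most $2n$ times. The bound follows by a change of variables on each line.

Since $\varphi$ varies by $O(\sqrt n)$ on $B_\sigma(a)$, the event \eqref{eq:thin} has probability at most $\e^{O(\sqrt n)}\varepsilon^{1/2}\le\varepsilon^{1/4}$. These events are independent for different $a$. Summing over $i$, $S$ and the net gives a probability of at most
\[
K\,2^{O(n)}(5/\varepsilon)^{3\kappa n}\varepsilon^{c_1n/4}\le\e^{O(n)-c_1\eta n^2/8},
\]
which is summable.
\end{proof}

\subsection{Main result: H\"older stability on perturbed lattices}

Proposition~\ref{prop:sampling} forces a competitor which is close to $P$ on a disc to be much closer in the interior.

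\begin{corollary}\label{cor:inner}
Let $0<\beta<\min\{1,D/2\}$ and $\eta>0$. Almost surely, there is $r_1$ with the following property. If $r\ge r_1$, $\frac\pi2r^2\le L$, and a $\delta$-competitor satisfies $|H|\le\e^{-\eta r^2}$ on $B_r$, then
\[
|H(z)|\le\e^{\eta r^2+\varphi_\beta(z)-\varphi_\beta(r)},\qquad z\in B_r.
\]
\end{corollary}

\begin{proof}
Put $\chi:=\e^{\varphi_\beta-\varphi_\beta(r)}$ and $m:=\sup_{B_r}|H|/\chi$. Note that $\nu\le\chi$ on $B_r$. Let $p\in\calN$ be the Taylor polynomial of $H$ of degree $n:=\lfloor\pi\beta r^2\rfloor$. On $C_r$, both $|p|$ and $|H-p|$ are at most $(n+2)\e^{-\eta r^2}\le1$. The Schwarz lemma gives $|H-p|\le(|z|/r)^{n+1}\le\chi$ on $B_r$, and \eqref{eq:walsh} gives $|p|\le\chi$ outside $B_r$. With \eqref{eq:samples}, we obtain
\[
|\Re(p/P)|\le(2+\e^{-\eta r^2}m)\chi\qquad\text{on }\Lambda\setminus B_{r_0}.
\]
Proposition~\ref{prop:sampling}, with $\eta/(2\pi\beta)$ in place of $\eta$, now yields $m\le1+\e^{\eta r^2/2}(2+\e^{-\eta r^2}m)$. For large $r$, this implies $m\le\e^{\eta r^2}$.
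\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}: the exponent is at least $\alpha(D)$]
Fix $0<b<\beta<\min\{1,D/2\}$ and $1<d<D$. Define $R$ by $T(b,d)R^2=L$. As $t\to0^+$,
\[
\tfrac{\pi\beta}2(\e^{-2t}-1)+\psi_1(\e^t)=-\pi(\beta-b)t+O(t^2).
\]
Fix $t>0$ for which this is negative, and let $\eta>0$ be so small that it is less than $-5\eta$. For a $\delta$-competitor, write $M(r):=\max_{C_r}|H|$.

We claim that $M(r)\ne\e^{-\eta r^2}$ for all $r\in[r_1,R]$, provided that $r_1$ is large enough, independently of $\delta$ and $F$. Suppose that equality holds at $r$. Then Corollary~\ref{cor:inner} applies. Since $b<\beta$, it gives $|H|\le\e^{\eta r^2+\psi_r}$ on $B_r$. By Corollary~\ref{cor:outer}, $|H|\lesssim(1+|z|)^q\e^{\eta r^2+\psi_r}$ on $\C$. We use Corollary~\ref{cor:inner} on $C_{r\e^{-t}}$ and the last bound on $C_{r\e^t}$. Hadamard's three circle theorem then gives
\[
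-2\eta r^2=2\log M(r)\le\log M(r\e^{-t})+\log M(r\e^t)\le-3\eta r^2+O(\log r).
\]
This is false for large $r$, which proves the claim.

By \eqref{eq:soft}, $M(r_1)<\e^{-\eta r_1^2}$ once $\delta$ is small. The claim and continuity show that $M(R)<\e^{-\eta R^2}$. Corollary~\ref{cor:inner} with $r=R$, together with \eqref{eq:final} and $\beta<1$, gives $\|H\|\lesssim\e^{(\eta-\pi\beta/2)R^2}$. Therefore, almost surely,
\[
\liminf_{\delta\to0}\frac{\log\err_{g,\Lambda}(\delta)}{\log\delta}\ge\frac{\pi\beta/2-\eta}{T(b,d)}.
\]
Let $\eta\to0$, then $b,\beta\to\min\{1,D/2\}$ and $d\to D$, all along sequences. By \eqref{eq:alpha}, the right-hand side tends to $\alpha(D)$.
\end{proof}

\subsection{On the counterexamples and the sharpness of the rates}

It remains to construct competitors. We begin with lattices. The counterexamples in \cite{ABSW} are obtained by multiplying with $1\pm\rmi\varepsilon v$, where $v$ is an exponential which is real on $\Lambda$. This changes the data by $O(\varepsilon^2)$, so it only excludes exponents above $1/2$. The multiplier $\exp(\rmi\varepsilon v)$ would not change the data at all, but it grows too fast. We truncate its Taylor series.

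\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lattice}]
Let $\Lambda=z_0+A$ and let $G=\calB g\ne0$ be of exponential type. Let $\gamma$ be a shortest nonzero vector of the lattice \eqref{eq:dual}. Then $v(z):=\e^{\gamma(z-z_0)}$ is real on $\Lambda$. Put $\mu:=|\gamma|^2/(2\pi)$. Completing the square gives
\[
|v(z)|^j\e^{-\pi|z|^2/2}=\e^{\mu j^2-j\Re(\gamma z_0)}\,\e^{-\frac\pi2|z-j\overline\gamma/\pi|^2}.
\]
Hence $\|Gv^j\|\lesssim\e^{\mu j^2+Cj}$, and so $\|Gv^j\|/j!\lesssim\e^{\mu j^2}$ uniformly in $j$. For a large integer $k$, set
\[
\varepsilon:=\e^{-2\mu k},\qquad F:=G\sum_{j=0}^{k-1}\frac{(\rmi\varepsilon v)^j}{j!}.
\]
For real $y$, the sum $\sum_{j<k}(\rmi y)^j/j!$ differs from $\e^{\rmi y}$ by at most $|y|^k/k!$. Therefore
\[
\bigl\||F|-|G|\bigr\|_\Lambda\le\varepsilon^k\|Gv^k\|_\Lambda/k!\lesssim\e^{-\mu k^2}.
\]
For $2\le j<k$, we have $\varepsilon^j\e^{\mu j^2}=\e^{-\mu j(2k-j)}\lesssim\varepsilon^2$. So $F=G+\rmi\varepsilon Gv+O(k\varepsilon^2)$ in $\calF^2$. Since $Gv\notin\C G$, it follows that $\dist(F,\C G)\gtrsim\varepsilon$.

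Take $k:=\lceil\sqrt{L/\mu}\rceil+1$. For small $\delta$, the data error is at most $\delta$, and $\varepsilon\gtrsim\e^{-2\sqrt{\mu L}}$. Finally, $2\sqrt\mu=\sqrt{2\pi}\,\ell D=c_+$.
\end{proof}

On a perturbed lattice, Proposition~\ref{prop:interpolation} takes the place of the exponential $v$. The annulus below, in which every sample is a zero, resembles the saturated region for extremal polynomials of a discrete variable \cite{R}.

\begin{proof}[Proof of Theorem~\ref{thm:random}: the exponent is at most $\alpha(D)$]
For $D\ge2$, take $F=(1+c\delta)P$. So let $1<D<2$. Fix a small $\eta>0$ and put $\beta:=D/2+\eta$. The constants in the terms $O(\eta r^2)$ below depend only on $D$. For a large integer $r$, let
\[
R:=r\sqrt{\frac D{2(D-1)}}>r,\qquad Q(z):=\prod_{a\in A,\ r\le|a|<R}\Bigl(1-\frac z{\lambda_a}\Bigr).
\]

\emph{Step 1: estimates for $Q$.} The potential $U(z):=D\int_{B_R\setminus B_r}\log|1-z/w|\,\mathrm dw$ vanishes on $B_r$. For $r\le|z|\le R$, it equals $\frac{\pi D}2(|z|^2-r^2)-\pi Dr^2\log(|z|/r)$. Let $Z$ be the union of $\{\lambda_*\}$ and the discs $B_\sigma(a)$ with $a\in A\cap B_r$. On $Z$, both $U$ and $\nabla U$ are $O(1)$. We claim that, for every realisation,
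\begin{equation}\label{eq:Q}
\begin{gathered}
\log|Q|\le U(R)+O(r\log r)\quad\text{on }C_R,\\
\log|Q|=O(r\log r),\qquad Q'/Q=O(\log r)\quad\text{on }Z.
\end{gathered}
\end{equation}
To see this, replace each term of $\sum\log|1-z/\lambda_a|$ and of $\sum1/(z-\lambda_a)$ by its average over a period cell at $a$. For cells not near $z$, the errors are $O(|z-a|^{-1}+r^{-1})$ and $O(|z-a|^{-2})$. They add up to $O(r)$ and $O(\log r)$. The union of the cells differs from the annulus within strips of bounded width along $C_r$ and $C_R$. These strips contribute $O(r\log r)$ and $O(\log r)$. The boundedly many cells near $z$ contribute $O(\log r)$ if $z\in Z$, because $Z$ is separated from the zeroes of $Q$. For $z\in C_R$, their contribution to the first sum is still bounded above by $O(\log r)$. This proves \eqref{eq:Q}.

\emph{Step 2: matching the moduli exactly.} The polynomial $Q$ is independent of the points $\lambda_a$ with $|a|<r$. Condition on $Q$ and apply Proposition~\ref{prop:interpolation} with $J=A$. By the Borel--Cantelli lemma, the map $\calR$ almost surely exists for all large integers $r$. Put $x:=\e^{-\varphi_\beta(r)-3\eta r^2}$ and define a continuous map $\Theta$ on $\R^I$ by
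\[
\Theta(y)_*:=x,\qquad\Theta(y)_a:=-\frac{|(Q\cdot\calR y)(\lambda_a)|^2}{2W(\lambda_a)},\quad a\in A\cap B_r.
\]
If $\|y\|_\infty\le x$, then \eqref{eq:Q} gives $|\Theta(y)_a|\le\e^{2\eta r^2}x^2W(\lambda_a)\le x$. By Brouwer's theorem, $\Theta$ has a fixed point $y$ with $\|y\|_\infty\le x$. Let
\[
p:=\calR y,\qquad F:=P\cdot(1+Qp).
\]
For $|a|<r$, we have $2\Re(Qp)+|Qp|^2=0$ at $\lambda_a$. For $r\le|a|<R$, we have $Q(\lambda_a)=0$. Thus $|F(\lambda_a)|=|P(\lambda_a)|$ whenever $|a|<R$. On the other hand, $|F(\lambda_*)|-|P(\lambda_*)|\ge|P(\lambda_*)|\,xW(\lambda_*)$. So
\begin{equation}\label{eq:far}
\min_{|\tau|=1}\|F-\tau P\|\gtrsim xW(\lambda_*)\ge\exp\bigl(-\tfrac{\pi D}4r^2-O(\eta r^2)\bigr).
\end{equation}

\emph{Step 3: the remaining samples.} We have $|p|\le1$ on $C_r$ and $\deg p\le\frac{\pi D}2r^2+O(\eta r^2)$. Let $\psi_r$ be the weight with $(b,d)=(D/2,D)$. By \eqref{eq:Q},
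\[
\log\max_{C_R}|PQp|\le U(R)+\tfrac{\pi D}2r^2\log(R/r)+O(\eta r^2)=\psi_r(R)+O(\eta r^2).
\]
By the choice of $R$, the degree of $PQp$ is at most an integer
\[
n=\pi D(R^2-r^2)+\tfrac{\pi D}2r^2+O(\eta r^2)=\pi R^2+O(\eta r^2).
\]
For $|z|\ge R-\sigma$, we therefore have $|PQp|(z)\le\e^{O(r)}(|z|/R)^n\max_{C_R}|PQp|$. Stirling's formula gives $\|(z/R)^n\|=\exp(-\frac\pi2R^2+O(\eta r^2))$. Consequently,
\[
\bigl\||F|-|P|\bigr\|_\Lambda\le\exp\bigl(\psi_r(R)-\tfrac\pi2R^2+O(\eta r^2)\bigr)=\exp\bigl(-T(D/2,D)r^2+O(\eta r^2)\bigr),
\]
because $R$ is the radius at which the maximum defining $T$ is attained.

This bound and \eqref{eq:far} hold for all large integers $r$, and $\err_{g,\Lambda}$ is nondecreasing. Hence, almost surely,
\[
\limsup_{\delta\to0}\frac{\log\err_{g,\Lambda}(\delta)}{\log\delta}\le\frac{\pi D/4+O(\eta)}{T(D/2,D)-O(\eta)}.
\]
Let $\eta\to0$ along a sequence and use \eqref{eq:alpha}.
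\end{proof}

For an arbitrary set, we solve only the linearised equations. This is enough to keep the exponent below one.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\beta$ with $D^+(\Lambda)/2<\beta<1$. Let $r$ be large and $n:=\lfloor\pi\beta r^2\rfloor+1$, so that $|\Lambda\cap B_r|<2n$. By counting real dimensions, we find a polynomial $p$ of degree at most $n$ with $p(0)=0$, $\|p\|=1$ and $\Re p=0$ on $\Lambda\cap B_r$. By the Cauchy--Schwarz inequality,
\[
|p(z)|^2\le\sum_{j\le n}\frac{(\pi|z|^2)^j}{j!}\le\beta^{-n}\e^{\pi\beta|z|^2}.
\]
So $|p(z)|\e^{-\pi|z|^2/2}\lesssim\e^{-2\kappa|z|^2}$ for $|z|\ge r$, where $\kappa:=\frac\pi4(1-\beta+\beta\log\beta)>0$.

Let $t:=\e^{-(\pi/2+2\kappa)r^2}$ and $F:=P\cdot(1+tp)$. On $\Lambda\cap B_r$, \eqref{eq:linearise} gives $||F|-|P||\le t^2|P||p|^2\le t^2|P|\e^{\pi|z|^2}$. Elsewhere, $||F|-|P||\le t|Pp|$. Together, these bounds give $\||F|-|P|\|_\Lambda\le t\e^{-\kappa r^2}$ for large $r$.

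Multiplication by $P$ is bounded below in the Fock norm. Indeed, $|P|\ge1$ outside $B_{r_0}$, and the integral over $B_{r_0}$ is controlled by that over $B_{2r_0}\setminus B_{r_0}$. Hence $\dist(F,\C P)\gtrsim t\dist(p,\C)=t$. The theorem follows for any $\theta$ with $\frac{\pi/2+2\kappa}{\pi/2+3\kappa}<\theta<1$.
\end{proof}

\end{document}
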